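# Step-Size Limits of the Accelerated Proximal Bundle Method with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal bundle method (APBM) of Zheng, Yin, Yang and Wu replaces the gradient step of Nesterov's method by a proximal step on a cutting-plane model. Its $O(1/k^2)$ rate is known for the step-size $1/L$, and experiments suggest that stored cuts permit much larger steps. We ask what the cuts guarantee on $L$-smooth convex functions, where the limit without memory is $4/(3L)$. They can help: a damped two-cut model retains the $O(1/k^2)$ rate up to $11/(8L)$. They cannot help much: for every step-size above $3/(2L)$, a single function makes APBM diverge exponentially under every rule for using its cuts, including full memory. They can also do harm: keeping the last two cuts fails at $6/(5L)$, and for each step-size above $1/L$ some choice of two cuts fails. In particular, the known step-size $1/L$ is sharp for this class of models.

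## I. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

with $f$ convex and $L$-smooth. Accelerated gradient descent (AGD) [2], [3] solves (1) at the optimal rate $O(1/k^2)$, but its step-size $\gamma$ must be matched to $L$. It diverges on a quadratic as soon as $\gamma>4/(3L)$.

Proximal bundle methods store linearizations of $f$, called cuts, and the classical versions converge for every step-size [4], [5]. Accelerated versions are given in [6]–[8], and the method of [6] attains the optimal rate for any step-size. Besides storing cuts, all these methods test their progress before moving the proximal center. Gradient methods with memory [9] similarly safeguard long steps by a line search.

Zheng, Yin, Yang and Wu [1] removed the test. Their APBM takes one proximal step on a bundle model and then one momentum step. They prove the rate $O(1/k^2)$ for $\gamma=1/L$. On a least squares problem they also observe that AGD fails at $1.4/L$, whereas APBM with ten cuts tolerates $4/L$. Since APBM has memory and no other safeguard, it raises a natural question: *how much step-size robustness do the cuts alone provide?* We know of no earlier convergence or divergence theorem for APBM with memory and $\gamma>1/L$.

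Our contributions are the following.

1. We give a two-cut model, with a closed-form step, for which APBM has the rate $O(1/k^2)$ whenever $\gamma\le 11/(8L)$. This range extends past the stability limit of AGD.
2. We prove that no use of the cuts guarantees convergence beyond $3/(2L)$. The proof constructs a divergent run of AGD on which no old cut affects any step. We also show that $3/(2L)$ is the exact threshold for such runs.
3. We prove that memory can destroy convergence where AGD converges. This happens at $6/(5L)$ for the last two cuts, and arbitrarily close to $1/L$ for other pairs of cuts.

Several tools come from earlier work. We use smooth convex interpolation [13], and our potential function extends that of [3] with a sector multiplier as in [11]. Cycles, including cycles on roots of unity, serve as counterexamples for constant-parameter methods in [10]–[12]. A common trajectory for a family of memory rules appears in [14] for subspace methods. Our counterexamples must in addition respect all stored cuts, the varying momentum coefficient, and the prescribed initialization.

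Section II describes the method and the models. Section III states the results, Section IV displays an explicit cycle, and Section V concludes. The main proofs are in the Appendix.

**Notations and definitions.** Norms and inner products are Euclidean. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Every convex $L$-smooth $f$ satisfies [13]

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{2}$$

We write $f^\star=\min f$ and $(a)_+=\max\{a,0\}$.

## II. Algorithm

We first recall APBM, then specify the admissible models, and finally solve the subproblem for the new model.

### A. APBM with a general step-size

Given $x^0$ and $\gamma>0$, set $y^1=x^0$ and $t_1=1$. For $k\ge1$, APBM computes

$$x^k=\arg\min_x\ \hat f^k(x)+\tfrac1{2\gamma}\|x-y^k\|^2,\tag{3}$$

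$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \beta_k=\frac{t_k-1}{t_{k+1}},\qquad y^{k+1}=x^k+\beta_k(x^k-x^{k-1}).\tag{4}$$

For any sequence $(x^k)$, we call the points $y^k$ defined in this way its *extrapolated points*. With $t_0=0$, we have $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+1)/2$ for $k\ge1$. Moreover, $t_k-t_{k-1}$ decreases to $1/2$, and $\beta_k\to1$.

### B. Candidates of the model

Let $g^k=\nabla f(y^k)$, and let $\ell^k(x)=f(y^k)+\langle g^k,x-y^k\rangle$ be the cut at $y^k$.

**Assumption 1.** The model $\hat f^k$ is convex and $\ell^k\le\hat f^k\le\max\{f^\star,\ell^1,\dots,\ell^k\}$.

This allows any selection or aggregation of past cuts, as well as knowledge of $f^\star$. It covers all four models of [1].

- **Cutting-plane model.** For an index set with $k\in S^k\subseteq\{1,\dots,k\}$,
$$\hat f^k=\max_{j\in S^k}\ell^j.\tag{5}$$
The choice $S^k=\{k\}$ gives AGD.
- **Polyak and Polyak cutting-plane models.** These take the maximum of a constant lower bound on $f$ with $\ell^k$ or with (5).
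- **Two-cut model.** This is the maximum of $\ell^k$ and an affine minorant of $\hat f^{k-1}$, so Assumption 1 follows by induction.

We add one more candidate, which also satisfies Assumption 1.

- **Damped two-cut model.** For $\lambda\in[0,1]$, let $\hat f^1=\ell^1$ and
$$\hat f^k=\max\{\ell^k,\ (1-\lambda)\ell^k+\lambda\ell^{k-1}\},\qquad k\ge2.\tag{6}$$

For given cuts, (6) becomes more accurate as $\lambda$ grows. It gives AGD for $\lambda=0$ and keeps the last two cuts for $\lambda=1$.

### C. Solving the subproblem

Put $\Delta^k=g^k-g^{k-1}$ and $B_k=f(y^k)-\ell^{k-1}(y^k)$. Model (6) is the maximum of $(1-\eta)\ell^k+\eta\ell^{k-1}$ over $\eta\in[0,\lambda]$. Maximizing the dual of (3) over $\eta$ gives

$$x^k=y^k-\gamma s^k,\qquad s^k=g^k-\eta_k\Delta^k,\qquad \eta_k=\min\Big\{\lambda,\ \frac{(\gamma\langle\Delta^k,g^k\rangle-B_k)_+}{\gamma\|\Delta^k\|^2}\Big\}.\tag{7}$$

Here $s^1=g^1$. If $\Delta^k=0$, then $B_k=0$ and we take $\eta_k=0$. The step costs $O(n)$ operations and does not use $L$. From (7),

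$$\eta_k>0\ \Rightarrow\ B_k\le\gamma\langle\Delta^k,s^k\rangle,\qquad\quad \eta_k<\lambda\ \Rightarrow\ B_k\ge\gamma\langle\Delta^k,s^k\rangle.\tag{8}$$

## III. Convergence Analysis

**Assumption 2.** The function $f$ is convex and $L$-smooth, and it has a minimizer $x^\star$.

A *rule* is any way of choosing models that satisfy Assumption 1. Its *step-size limit* is the supremum of those $\alpha$ for which $f(x^k)\to f^\star$ whenever Assumption 2 holds and $\gamma L\le\alpha$, in every dimension and from every $x^0$. The rates below have the form

$$f(x^k)-f^\star\le\frac{C\|x^0-x^\star\|^2}{\gamma k^2},\qquad k\ge1.\tag{9}$$

By [1, Corollary 1], applied with smoothness constant $1/\gamma$, every rule satisfies (9) with $C=2$ when $\gamma L\le1$.

We begin with the memoryless baseline. The value $4/3$ is classical for quadratics. For constant momentum, computations in [10] indicate that general smooth convex functions have the same stability region. We include a proof only to make the comparison self-contained.

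**Lemma 1.** The step-size limit of AGD is $4/3$.

*Proof.* See Appendix A. ∎

A small weight on the previous cut improves on this limit.

**Theorem 1.** Suppose that Assumption 2 holds and $\gamma L\le11/8$. Then APBM with model (6) and $\lambda=1/8$ satisfies (9) with an absolute constant $C$.

*Proof.* See Appendix A. ∎

The next theorem bounds the improvement available to any rule.

**Theorem 2.**

(a) Let $\gamma L>3/2$. There are a function $f$ on $\mathbb R^7$ satisfying Assumption 2 and a point $x^0$ such that APBM generates the same iterates under every rule, and $f(x^k)-f^\star$ grows exponentially.

(b) Let $\gamma L<3/2$ and suppose that Assumption 2 holds. If a run of AGD satisfies $\ell^{k-1}(x^k)\le\ell^k(x^k)$ for all $k\ge2$, then it satisfies (9) with $C$ depending only on $\gamma L$.

*Proof.* See Appendix C for (a) and Appendix A for (b). ∎

Thus, below $3/(2L)$, the previous cut alone detects every divergent run of AGD. Above $3/(2L)$, there are divergent runs on which all past cuts and $f^\star$ together change nothing.

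Stored cuts can also cause a failure that would not occur without them.

**Theorem 3.** In each case below, there are a function $f$ on $\mathbb R^n$ satisfying Assumption 2 and a point $x^0$ such that APBM with model (5) has $\liminf_k f(x^k)>f^\star$.

(a) $\gamma L\ge6/5$, $n=3$, and $S^k=\{k-1,k\}$ for $k\ge2$.

(b) $\gamma L>1$, $n=10$, and $(S^k)$ is a suitable sequence with $|S^k|\le2$ that depends only on $\gamma L$.

*Proof.* See Appendix D. ∎

Combining these statements gives the following picture.

**Corollary 1.** The infimum of the step-size limit over all rules is exactly $1$, and its supremum lies in $[11/8,\,3/2]$. Within the family (6), the limit is not monotone in the accuracy of the model:

| Weight in (6) | $\lambda=0$ | $\lambda=1/8$ | $\lambda=1$ |
|---|---|---|---|
| Step-size limit | $4/3$ | at least $11/8$ | at most $6/5$ |

**Remark 1.** The functions in Theorems 2(a) and 3 are not quadratic, so there is no conflict with the experiments in [1]. The theorems show that the robustness seen there does not follow from convexity and smoothness.

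## IV. Numerical Example

We exhibit the cycle behind Theorem 3(a), using integer data. The objective is obtained from the following form of the interpolation construction in [13].

**Lemma 2.** Let $(\ell_j)$ be a family of affine functions with slopes $g_j$, and define

$$\Phi=\sup_j\Big(\ell_j+\tfrac1{2L}\|g_j\|^2\Big),\qquad f(y)=\inf_p\ \Phi(p)+\tfrac L2\|p-y\|^2.$$

Suppose that a point $y$ and an index $k$ satisfy

$$\ell_k(y)-\ell_j(y)-\tfrac1{2L}\|g_k-g_j\|^2\ge0\quad\text{for all }j.\tag{10}$$

Then $f$ is convex and $L$-smooth, and its cut at $y$ is $\ell_k$.

*Proof.* Condition (10) says that $k$ attains the supremum at $p=y-g_k/L$. Hence $\Phi$ is proper, closed and convex, and its Moreau envelope $f$ is convex and $L$-smooth. Since $g_k\in\partial\Phi(p)$, the point $p$ attains the infimum. This gives $\nabla f(y)=g_k$ and $f(y)=\ell_k(y)$. ∎

Take $\gamma=1$ and $L=6/5$. For $j=0,1,2,3$, define on $\mathbb C$

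$$\mathsf A_j(x)=\langle i^j(5+i),x\rangle,\qquad \mathsf B_j(x)=\langle i^j(12+8i),x\rangle-1100,\qquad \mathsf C_j(x)=\langle i^j(32+32i),x\rangle-5070.$$

Let $f_0$ be the function that Lemma 2 builds from these twelve pieces. By rotational symmetry, $\min f_0=f_0(0)=\Phi(0)=65/6$.

The next table defines a sequence of period 16, continued by $\bar x^{k+4}=i\bar x^k$. Here $\bar y^k=2\bar x^{k-1}-\bar x^{k-2}$, which corresponds to the limiting momentum coefficient $1$.

| $k$ | $\bar y^k$ | Cut at $\bar y^k$ | $\bar x^k$ | Previous cut at $\bar x^k$ | Current cut at $\bar x^k$ |
|---|---|---|---|---|---|
| 1 | $108+13i$ | $\mathsf A_0$ | $103+12i$ | $-2158$ | $527$ |
| 2 | $104+59i$ | $\mathsf B_0$ | $99+58i$ | $553$ | $552$ |
| 3 | $95+104i$ | $\mathsf C_0$ | $83+96i$ | $664$ | $658$ |
| 4 | $67+134i$ | $\mathsf C_0$ | $35+102i$ | $-686$ | $-686$ |

To verify the third column, we list the left side of (10) for each of the other pieces. Entries larger than 2 are rounded down.

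| | $\mathsf A_0$ | $\mathsf A_1$ | $\mathsf A_2$ | $\mathsf A_3$ | $\mathsf B_0$ | $\mathsf B_1$ | $\mathsf B_2$ | $\mathsf B_3$ | $\mathsf C_0$ | $\mathsf C_1$ | $\mathsf C_2$ | $\mathsf C_3$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\bar y^1$ | – | 574 | 1062 | 488 | 212 | 2240 | 2898 | 870 | 1046 | 7692 | 8470 | 1825 |
| $\bar y^2$ | 1/6 | 354 | 1044 | 690 | – | 1670 | 3093 | 1422 | 67 | 6083 | 9432 | 3416 |
| $\bar y^3$ | 14 | 115 | 852 | 752 | 19 | 1076 | 2896 | 1839 | – | 4373 | 9322 | 4949 |
| $\bar y^4$ | 188 | 3/2 | 806 | 994 | 179 | 556 | 2864 | 2487 | – | 2581 | 9450 | 6869 |

All entries are positive, so $f_0$ equals the indicated piece in a neighborhood of $\bar y^k$. In each row of the first table, $\bar y^k-\bar x^k$ is the slope of the cut that is larger at $\bar x^k$. In row 4 the two cuts coincide. Hence $\bar x^k$ solves (3) for the last two cuts.

The $\mathsf A$-pieces give $f_0(\bar x^k)\ge475>\min f_0$. In steps 2 and 3 the older, flatter cut is active, so the iterate is braked less than it would be by a gradient step. Appendix D transfers this cycle to the actual momentum (4).

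## V. Conclusion

Without a descent test, cuts change the guaranteed step-size range of Nesterov's method only by a bounded factor, and the change can go either way. A damped cut raises the limit from $4/3$ to at least $11/8$, no rule exceeds $3/2$, and the infimum over rules is $1$. We have not determined the best limit within $[11/8,3/2]$, nor the exact limits of the individual models in [1]. Quadratic objectives and restarted momentum also remain open.

## Appendix

Dividing $f$ and its models by $L$ and multiplying $\gamma$ by $L$ leaves the iterates unchanged. We therefore take $L=1$ throughout.

### A. Proofs of Lemma 1, Theorem 1 and Theorem 2(b)

Assume $x^\star=0$ and $f^\star=0$, and consider a run with model (6). Unprimed symbols refer to iteration $k$ and primed symbols to iteration $k+1$. As exceptions, we write $\Delta=\Delta^{k+1}$, $\eta=\eta_{k+1}$ and $B=B_{k+1}$. Define

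$$q=\tfrac\gamma2\|s'\|^2-\gamma\langle s,s'\rangle-\tfrac12\|\Delta\|^2+\lambda\gamma\big(\langle g',s'\rangle-\langle\Delta,s\rangle\big)-(\lambda-\eta)\big\langle\Delta,\tfrac12\Delta+\gamma s'\big\rangle.$$

**Lemma 3.** Let $V$ be a fixed linear combination of $\|g\|^2$, $\langle g,s\rangle$ and $\|s\|^2$. Suppose that, for some $\delta\in(0,1)$ and all $k\ge1$,

$$q+V'-V\le-\delta\big(\|g\|^2+\|s\|^2+\|g'\|^2+\|s'\|^2\big),\tag{11}$$

$$V+\tfrac12(1-\gamma\lambda^2)\|g\|^2\ge\delta\big(\|g\|^2+\|s\|^2\big).\tag{12}$$

Then (9) holds with $C$ depending only on $\gamma$, $\lambda$, $\delta$ and the coefficients of $V$.

*Proof.* Put $F=f(y)$, $D=y'-y$ and $u=y'-x=D+\gamma s$. Let $A=F-\ell'(y)$. By (2), both $A$ and $B$ are at least $\frac12\|\Delta\|^2$. By definition,

$$\langle g',D\rangle=F'-F+A,\qquad \langle g,D\rangle=F'-F-B.\tag{13}$$

Let $z^k=x^{k-1}+t_k(x^k-x^{k-1})$. From (4) and (7),

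$$z=x+t'u,\qquad t'z=t^2u+t'y',\qquad z'=z-\gamma t's'.$$

The affine function $(1-\eta)\ell'+\eta\ell$ has slope $s'$ and is nonpositive at $0$, so $\langle s',y'\rangle\ge F'-\eta B$. Expanding $\|z'\|^2$ and using (13), we obtain

$$t'^2F'-t^2F+\frac{\|z'\|^2-\|z\|^2}{2\gamma}\le-t^2(1-\eta)A+t'^2\eta B-\gamma t^2\langle s,s'\rangle+\tfrac\gamma2t'^2\|s'\|^2.\tag{14}$$

Next, let $\omega_k=t_{k-1}(t_k-t_{k-1})=t_{k-1}t_k/(t_{k-1}+t_k)$. This sequence is increasing, and $\omega_k\le t_k$. Set $\Pi=t\langle g,z-x\rangle+\omega F$. We have

$$t\langle g,z-x\rangle=(t^2+\omega')\langle g,u\rangle,\qquad t'\langle g',z'-x'\rangle=t^2\langle g',u-\gamma s'\rangle.$$

Hence (13) gives

$$\Pi'-\Pi=t^2\big(A+B+\gamma\langle\Delta,s\rangle-\gamma\langle g',s'\rangle\big)+(\omega'-\omega)F+\omega'B-\gamma\omega'\langle g,s\rangle.\tag{15}$$

Our potential is

$$\Psi=t^2(F+V)+\tfrac1{2\gamma}\|z\|^2-\lambda\Pi.$$

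Subtract $\lambda$ times (15) from (14) and discard the nonpositive terms $-\lambda(\omega'-\omega)F$ and $-\lambda\omega'B$. Then use $A\ge\frac12\|\Delta\|^2$ and, from (8), $(\lambda-\eta)B\ge(\lambda-\eta)\gamma\langle\Delta,s'\rangle$. The result is

$$\Psi'-\Psi\le t^2(q+V'-V)+t'\big(\eta B+\tfrac\gamma2\|s'\|^2+V'\big)+\lambda\gamma\omega'\langle g,s\rangle.$$

By (8), $\eta B\le\gamma\|\Delta\|\|s'\|$. The last two terms are therefore at most $O(t)$ times the sum of squares in (11). It follows that $\Psi'\le\Psi$ for $k\ge k_0$, where $k_0$ depends only on the listed constants.

For a lower bound on $\Psi$, use $\langle g,x\rangle\ge F-\gamma\langle g,s\rangle$ and $\omega\le t$, and minimize over $z$:

$$\Psi\ge t^2\big(F+V-\tfrac12\gamma\lambda^2\|g\|^2\big)-\lambda\gamma t\langle g,s\rangle.$$

By (2), $F\ge\delta F+\frac{1-\delta}2\|g\|^2$. After enlarging $k_0$, (12) thus yields

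$$\Psi\ge\tfrac\delta4t^2\big(F+\|g\|^2+\|s\|^2\big),\qquad k\ge k_0.$$

Smoothness gives $f(x)\le F-\gamma\langle g,s\rangle+\frac{\gamma^2}2\|s\|^2$. Hence $f(x^k)=O(\Psi_{k_0}/t_k^2)$ for $k\ge k_0$.

Finally, $\|g^k\|\le\|y^k\|$, and $s^k$ is a convex combination of $g^k$ and $g^{k-1}$. All vectors up to iteration $k_0$ are therefore $O(\|x^0\|)$. This bounds $\Psi_{k_0}$ and the first $k_0$ function values by $O(\|x^0\|^2)$. ∎

*Proof of Lemma 1.* The case $\gamma\le1$ is covered by [1]. For $1\le\gamma<4/3$, take $\lambda=0$ and $V=-\frac\gamma4\|g\|^2$. Then $s=g$, condition (12) holds, and

$$q+V'-V=(1-\gamma)\langle g,g'\rangle-\tfrac{2-\gamma}4\big(\|g\|^2+\|g'\|^2\big)\le-\tfrac{4-3\gamma}4\big(\|g\|^2+\|g'\|^2\big).$$

So Lemma 3 applies. For $\gamma>4/3$, take $f(x)=x^2/2$ and $x^0=1$. The iterates alternate in sign, and

$$|x^{k+1}|=(\gamma-1)\big((1+\beta_k)|x^k|+\beta_k|x^{k-1}|\big).$$

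The sum of the coefficients tends to $3(\gamma-1)>1$, so the iterates diverge. ∎

*Proof of Theorem 1.* Enlarging $L$ before normalizing, we may assume $\gamma=11/8$. Put $w=g-s$, so that $w'=\eta\Delta$ and $\Delta=s'+w'-s-w$. Since $0\le\eta\le1/8$,

$$q\le\bar q:=q+\langle\Delta-8w',w'\rangle.$$

Substituting $(\lambda-\eta)\Delta=\Delta/8-w'$ and expanding gives

$$\begin{aligned}64\bar q={}&-25\|s\|^2-61\langle s,w\rangle-36\|w\|^2+8\|s'\|^2+112\langle s',w'\rangle-452\|w'\|^2\\&-16\langle s,s'\rangle+83\langle w,s'\rangle-35\langle s,w'\rangle-24\langle w,w'\rangle.\end{aligned}$$

Choose $64V=-\frac{33}2\|s\|^2-141\langle s,w\rangle+292\|w\|^2$. Comparing coefficients shows that

$$\begin{aligned}-64(\bar q+V'-V)={}&8\|s+s'-5w+2w'\|^2+\tfrac12\|s+3w'\|^2+\tfrac12\|s'-3w-3w'\|^2\\&+\tfrac{175}2\|w+w'\|^2+36\|w\|^2+\tfrac{63}2\|w'\|^2.\end{aligned}$$

This form is positive definite in $(s,w,s',w')$, which proves (11). Since $32(1-\gamma\lambda^2)\ge31$, the left side of (12), multiplied by 64, is at least

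$$\tfrac{29}2\|s\|^2-79\langle s,w\rangle+323\|w\|^2.$$

This form is positive definite because $79^2<58\cdot323$. Lemma 3 completes the proof. ∎

*Proof of Theorem 2(b).* We may assume $1\le\gamma<3/2$. The hypothesis says that $B_k\ge\gamma\langle\Delta^k,g^k\rangle$. By (7), the run is therefore also a run with model (6), $\lambda=\gamma-1$ and all $\eta_k=0$.

With $s=g$, the definition of $q$ reduces to $q=2c\|g\|^2$, where $c=\frac\gamma2(\gamma-\frac32)\in[-\frac14,0)$. Take $V=c\|g\|^2$. Then $q+V'-V=c(\|g\|^2+\|g'\|^2)$, which gives (11). Since $\gamma\lambda^2\le3/8$, the left side of (12) is at least $\|g\|^2/16$. Lemma 3 applies. ∎

### B. A lemma on initialization

Our counterexamples are designed for large $k$. One extra coordinate turns them into runs from the prescribed initialization.

Consider the following data, which need not come from a function:

- points $(x^k)_{k\ge0}$ in $\mathbb R^n$, with extrapolated points $y^k$;
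- affine functions $(\ell^k)_{k\ge1}$ with slopes $g^k$;
- a constant function $\ell^\star$, its slope $g^\star=0$, and a point $y^\star$;
- sets $T^k\subseteq\{\star,1,\dots,k\}$ and indices $\sigma(k)\in T^k$ such that $x^k=y^k-\gamma g^{\sigma(k)}$.

Define

$$I_{kj}=\ell^k(y^k)-\ell^j(y^k)-\tfrac12\|g^k-g^j\|^2,\qquad Q_{kj}=\ell^{\sigma(k)}(x^k)-\ell^j(x^k).$$

In $I_{kj}$ both indices range over $\{\star,1,2,\dots\}$. In $Q_{kj}$ we take $k\ge1$ and $j\in T^k$. Fix $K$ so large that $\beta_K(1+\beta_{K-1})>1$. Call $1,\dots,K$ *early*, and call all other indices, including $\star$, *late*.

**Lemma 4.** Let $\gamma>1$. Suppose that $\sigma(k)=k$ for early $k$ and that $\sigma(k)$ is late for late $k$. Suppose also that the $I_{kj}$ and $Q_{kj}$ have a common lower bound and are nonnegative when both indices are late.

Then there are a convex $1$-smooth $f$ on $\mathbb R^{n+1}$ with minimum $\ell^\star$, and points $\tilde x^k$ with first $n$ coordinates $x^k$, having the following properties. Let $\tilde\ell^k$ be the cuts of $f$ at the extrapolated points of $(\tilde x^k)$, and let $\tilde\ell^\star=\ell^\star$.

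1. For late $k$, $\tilde\ell^k(x,\xi)=\ell^k(x)$.
2. APBM started at $\tilde x^0$ generates $(\tilde x^k)$ whenever $\tilde\ell^{\sigma(k)}\le\hat f^k\le\max_{j\in T^k}\tilde\ell^j$ for all $k$.

*Proof.* Choose $3\ge h_1>\dots>h_K\ge2$, and let $h_k=0$ for late $k$. Define scalars by $\xi^0=0$ and $\xi^k=\hat\xi^k-\gamma h_k$, where $\hat\xi^k$ are their extrapolated points. Then $(\xi^k)$ is nonincreasing, and

$$\hat\xi^k-\hat\xi^{k+1}=\gamma h_k+\beta_k(\xi^{k-1}-\xi^k)\ge\gamma h_k.$$

Put $\hat\xi^\star=\hat\xi^{K+1}$. Let $\psi$ vanish on $(-\infty,\hat\xi^\star]$. Let its derivative interpolate the pairs $(\hat\xi^k,h_k)$, $k\le K+1$, linearly and be constant beyond $\hat\xi^1$. Then $\psi$ is convex and $(1/\gamma)$-smooth.

Let $I^\psi$ and $Q^\psi$ be the quantities above for the cuts of $\psi$. They vanish when both indices are late or $j=k$. We claim that all remaining ones have a common positive lower bound. By (2),

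$$I^\psi_{kj}\ge\tfrac{\gamma-1}2(h_k-h_j)^2,\qquad Q^\psi_{kj}\ge\tfrac\gamma2(h_j-h_k)^2+\gamma h_k(h_j-h_k)\quad(j<k).$$

It remains to check that $Q^\psi_{k\star}=\psi(\hat\xi^k)-\gamma h_k^2$ is positive for early $k$. For $k<K$, integrating the derivative of $\psi$ gives

$$\psi(\hat\xi^k)\ge\tfrac\gamma2\big(h_k^2+h_kh_{k+1}+h_{k+1}^2\big)\ge\tfrac{19}{18}\gamma h_k^2.$$

For $k=K$, we have $\xi^{K-1}-\xi^K\ge\gamma h_K(1+\beta_{K-1})$, so

$$\psi(\hat\xi^K)\ge\tfrac\gamma2h_K^2\big(1+\beta_K(1+\beta_{K-1})\big)>\gamma h_K^2.$$

This proves the claim.

Now put $\tilde x^k=(x^k,M\xi^k)$, and add to $\ell^k$ the cut of $M^2\psi(\cdot/M)$ at $M\hat\xi^k$. The new data have the quantities $I+M^2I^\psi$ and $Q+M^2Q^\psi$, which are all nonnegative for large $M$. Lemma 2 supplies $f$ with these cuts. Its cut at $(y^\star,M\hat\xi^\star)$ is constant, so $\min f=\ell^\star$.

Any model as in property 2 dominates $\tilde\ell^{\sigma(k)}$ and equals it at $\tilde x^k$. The slope of this cut is thus a subgradient of the model at $\tilde x^k$, which is the optimality condition for (3). ∎

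### C. Proof of Theorem 2(a)

Fix $\gamma>3/2$. We superpose three planar spirals. The first two give the required inequalities between nearby iterations. The third rotates slowly and separates iterations that are far apart.

**Step 1: the spirals.** The parameters $\nu\ge1$, $\theta>0$ and $\varphi>0$ will be chosen in this order. Put

$$J=2\nu+1,\qquad \varepsilon=\frac1{40\nu^2},\qquad r=e^{\nu\varphi^2}.$$

Let $\theta_1=\arccos(-4/5)$, $\theta_2=\theta$ and $\theta_3=\varphi$. Let $\zeta_p=\nu\varphi^2+i\theta_p$, and take positive $b_p$ with $(b_1^2,b_2^2,b_3^2)=(1,\frac15,2\varepsilon)$. For $k\in\mathbb Z$, define vectors in $\mathbb C^3$ by

$$g^k_p=b_pe^{k\zeta_p},\qquad x^k_p=-\gamma(1-e^{-\zeta_p})^{-2}g^k_p,\qquad \bar y^k=2x^{k-1}-x^{k-2}.$$

Then $x^k=\bar y^k-\gamma g^k$. Set $\ell^k(x)=\langle g^k,x\rangle-cr^{2k}$, where $c=\frac12\langle g^0_3,\bar y^0_3\rangle$.

Until Step 5 we use $\bar y^k$ in place of $y^k$. Shifting indices by $k$ acts as $r^k$ times an isometry. Hence $I_{kj}=r^{2k}I(j-k)$ and $Q_{kj}=r^{2k}Q(j-k)$, where

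$$I(d)=\ell^0(\bar y^0)-\ell^d(\bar y^0)-\tfrac12\|g^0-g^d\|^2,\qquad Q(d)=\ell^0(x^0)-\ell^d(x^0).$$

Both are sums over the three coordinates, with the constant terms assigned to the third. We will arrange that

$$I(d)\ge\varphi(1+r^{2d})\quad(d\ne0),\qquad Q(d)\ge\varphi(1+r^{2d})\quad(d<0).\tag{16}$$

**Step 2: the first two coordinates.** Denote their contributions at $\varphi=0$ by $I_0$ and $Q_0$. In this case $x^0_p=\gamma b_pe^{i\theta_p}/(2-2\cos\theta_p)$, so

$$Q_0(d)=\gamma\sum_{p=1}^2b_p^2\,\frac{\cos\theta_p-\cos((d-1)\theta_p)}{2-2\cos\theta_p},\qquad I_0(d)=Q_0(d)+(\gamma-1)\sum_{p=1}^2b_p^2(1-\cos d\theta_p).$$

Each fraction is at least $-1/2$, and therefore

$$I_0(d)\ge Q_0(d)\ge-\tfrac35\gamma.\tag{17}$$

As $\theta\to0$, the fraction for $p=2$ tends to $d(d-2)/2$. The limits of $I_0$ and $Q_0$ satisfy:

- $I_0(1)=\frac35(2\gamma-3)>0$;
- $Q_0(d)=0$ and $I_0(d)=(\gamma-1)(1-\cos d\theta_1)>0$ for $d=-1,2,3$;
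- $I_0(d)\ge Q_0(d)\ge\frac3{10}\gamma$ for $d\le-2$ and for $d\ge4$.

The number $\varepsilon d(d-2J)$ is positive for $d<0$ and is always at least $-\varepsilon J^2\ge-9/40$. For $d=1,2,3$ it tends to zero as $\nu\to\infty$. We can thus fix $\nu$ so that the limits satisfy

$$I_0(d)+\gamma\varepsilon d(d-2J)>0\quad(d\ne0),\qquad Q_0(d)+\gamma\varepsilon d(d-2J)>0\quad(d<0).\tag{18}$$

By (17), all but finitely many of these inequalities hold regardless of $\theta$. Fix $\theta>0$ small enough that all of them hold.

**Step 3: the third coordinate.** We have $g_3^0=\kappa\bar y^0_3$, where

$$\gamma\kappa=-\frac{(e^{\zeta_3}-1)^2}{2e^{\zeta_3}-1}=\varphi^2-iJ\varphi^3+O(\varphi^4).$$

Put $u=(e^{d\zeta_3}-1)/\varphi$. The contribution of this coordinate to $\ell^0(\bar y^0)-\ell^d(\bar y^0)$ is exactly

$$\frac{2\varepsilon}{|\kappa|^2}\Big(\tfrac12\varphi^2|u|^2\operatorname{Re}\kappa+\varphi\operatorname{Im}\kappa\,\operatorname{Im}u\Big).$$

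Its contributions to $I(d)$ and $Q(d)$ differ from this by $O(\varphi^2|u|^2)$ and $O(\varphi|u|)$, respectively. As $\varphi\to0$, both therefore equal

$$\gamma\varepsilon\big(|u-iJ|^2-J^2\big)+o(1)\big(|u|+|u|^2\big),\tag{19}$$

uniformly in $d$.

**Step 4: proof of (16) for small $\varphi$.** Suppose that (16) fails along a sequence $\varphi\to0$, at lags $d=d(\varphi)$. We pass to subsequences as needed, and note that $r^d=|1+\varphi u|$.

Suppose first that $|u|\to\infty$. The first two coordinates and the right side of (16) are $O(1+\varphi^2|u|^2)$. The positive term (19) dominates them, which is a contradiction.

We may thus assume that $u$ is bounded. Then $r^d\to1$, so the right side of (16) tends to zero. The first two coordinates contribute $I_0(d)+o(1)$ and $Q_0(d)+o(1)$. Taking logarithms gives

$$d\zeta_3=2\pi il+\varphi u+O(\varphi^2)\quad\text{for some }l\in\mathbb Z.$$

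If $l=0$, then $d$ is bounded and $u=id+o(1)$. Expression (19) becomes $\gamma\varepsilon d(d-2J)+o(1)$, and (18) gives a contradiction.

If $l\ne0$, the imaginary parts give $|d|\varphi\ge2\pi-o(1)$. The real parts then give $|\operatorname{Re}u|\ge2\pi\nu-o(1)$. Hence (19) is at least

$$\gamma\varepsilon(4\pi^2\nu^2-J^2)-o(1)\ge\tfrac34\gamma-o(1),$$

and (17) gives a contradiction. We fix $\varphi>0$ for which (16) holds.

**Step 5: the actual momentum.** Let $\ell^\star=0$, $y^\star=0$, $T^k=\{\star,1,\dots,k\}$ and $\sigma(k)=k$. Put $\rho_k=r^{2k}$ and $\rho_\star=0$. Dividing (16) by $1+r^{2d}$ and letting $d\to\pm\infty$ gives

$$\ell^0(\bar y^0)-\tfrac12\|g^0\|^2\ge\varphi,\qquad \ell^0(x^0)\ge\varphi,\qquad c-\tfrac12\|g^0\|^2\ge\varphi.\tag{20}$$

Thus every $I_{kj}$ and $Q_{kj}$ with $j\ne k$, including those involving $\star$, is at least $\varphi(\rho_j+\rho_k)$.

Now keep the points $x^k$, $k\ge0$, and the constants $cr^{2k}$. Replace $\bar y^k$ by the true extrapolated point $y^k$, and replace $g^k$ by $(y^k-x^k)/\gamma$. Since $\beta_k\to1$, both vectors change by $o(r^k)$. For large $K$, the quantities with two distinct late indices therefore remain at least $\frac\varphi2(\rho_j+\rho_k)$.

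If one index is early and the other tends to infinity, the quantities tend to $+\infty$ by (20). They consequently have a common lower bound, and Lemma 4 applies. It gives a function on $\mathbb R^7$ on which every rule generates the same iterates. For $k>K$,

$$f(\tilde x^k)-f^\star\ge Q_{k\star}\ge\tfrac\varphi2r^{2k}.\qquad∎$$

### D. Proof of Theorem 3

We first show that a cycle for momentum $1$ persists under (4) when its steps are held fixed.

**Lemma 5.** Let $(\bar x^k)_{k\in\mathbb Z}$ be periodic, and put $\bar y^k=2\bar x^{k-1}-\bar x^{k-2}$. There is a sequence $(X^k)_{k\ge0}$, with extrapolated points $Y^k$, such that

$$Y^k-X^k=\bar y^k-\bar x^k\quad(k\ge1),\qquad X^k-\bar x^k\to0,\qquad Y^k-\bar y^k\to0.$$

*Proof.* The first identity determines the sequence from $X^0$. Put $E^k=X^k-\bar x^k$ and $W^k=E^{k-1}+t_k(E^k-E^{k-1})$. For $k\ge2$, (4) gives

$$W^k-W^{k-1}=-(1+t_k-t_{k-1})(\bar x^{k-1}-\bar x^{k-2}).$$

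The last factor is periodic with mean zero, and $t_k-t_{k-1}$ decreases to $1/2$. By Dirichlet's test, $W^k=W+P^k+o(1)$, where $W$ is constant and $P^k$ is periodic with mean zero.

We also have $t_k^2E^k=\sum_{j=1}^kt_jW^j$ and $\sum_{j=1}^kt_j=t_k^2$. Summation by parts gives $\sum_{j=1}^kt_jP^j=O(t_k)$. Hence $E^k\to W$. Replacing $X^0$ by $X^0-W$ translates the whole sequence and makes the limit zero. ∎

*Proof of (a).* It suffices to treat $\gamma L=6/5$, since $L$ may be enlarged. Take the example of Section IV and multiply $f_0$ and its pieces by $5/6$, so that $L=1$ and $\gamma=6/5$. Let $X^k$ be given by Lemma 5.

Choose a large multiple $K$ of 4. For $k>K$, let $\ell^k$ be the cut of $f_0$ at $Y^k$. By the strict margins in Section IV, it equals the cut at $\bar y^k$. For these $k$, put $\sigma(k)=k-1$ if $k\equiv2,3\pmod4$, and $\sigma(k)=k$ otherwise. For $k\le K$, let $\ell^k$ be linear with slope $(Y^k-X^k)/\gamma$, and put $\sigma(k)=k$. Finally, set $T^k=S^k$, $y^\star=0$ and $\ell^\star=\min f_0$.

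All data are bounded, and $\sigma(k)$ is late for late $k$. For two late indices, $I_{kj}\ge0$ by (2), and $Q_{kj}\ge0$ by the first table and continuity. Lemma 4 gives a run of APBM in $\mathbb R^3$. The four $\mathsf A$-pieces are among its cuts, so

$$\liminf_k f(\tilde x^k)-f^\star\ge\tfrac56\big(475-\tfrac{65}6\big)>0.\qquad∎$$

*Proof of (b).* Fix $\gamma>1$ and $\mu\in(1/\gamma,1)$, and put $\alpha=\gamma\mu>1$. We find a cycle driven by six cuts of $\frac\mu2|x|^2$ on $\mathbb C$. We then add eight coordinates that make the method collect these cuts and enter the cycle.

**Step 1: a hexagon.** Let $u_k=e^{ik\pi/3}$ and $\bar x^k=\alpha u_{k+1}$. Since $u_{k-1}+u_{k+1}=u_k$, we have $\bar y^k-\bar x^k=\alpha u_k$. Moreover,

$$|\bar x^k-u_k|^2=\alpha^2-\alpha+1<\alpha^2=|\bar x^k-\bar y^k|^2.$$

The cut of $\frac\mu2|x|^2$ at a point $v$ is $\frac\mu2(|x|^2-|x-v|^2)$. Take $X^k$ from Lemma 5. For all large $k$, the cut at $u_k$ exceeds the cut at $Y^k$ at the point $X^k=Y^k-\gamma\mu u_k$. Hence $X^k$ solves (3) for these two cuts.

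**Step 2: an auxiliary coordinate.** Run scalar AGD from $0$ with constant gradient $-1$, and denote the extrapolated points by $\hat\xi^k$. Their increments tend to infinity, so $\hat\xi^{N+1}-\hat\xi^N\ge2/(1-\mu)$ for some $N$.

Let $\psi$ have derivative $-1$ up to $\hat\xi^N$, vanish from $\hat\xi^{N+1}$ on, and have an affine derivative in between. It is convex, nonnegative and $\frac{1-\mu}2$-smooth. From now on, $\xi^k$ and $\hat\xi^k$ denote the run of AGD on $\psi$ from $0$. The points $\hat\xi^k$ increase strictly. For $k>N$ they equal $\xi^k$ and lie where $\psi=0$.

**Step 3: a planned trajectory.** Fix $K>N$ such that Step 1 applies for $k>K$. Let $k_p=K+2p$ for $p=1,\dots,7$, and let $k_8=K+15$. Starting from $x^0=1$, define a bounded sequence in $\mathbb C$ as follows.

- For $p\le6$, choose $x^{k_p}$ so that $y^{k_p+1}=u_p$.
- At all other times $k<k_7$, put $x^k=(1-\alpha)y^k$.
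- For $k\ge k_7$, put $x^k=X^k$.

For $p=1,\dots,8$, define

$$v_p=(1-\alpha)y^{k_p}-x^{k_p},\qquad \delta_p=\hat\xi^{k_p}-\xi^{k_p-1}>0,\qquad b_p=\hat\xi^{k_p}-\delta_p/\alpha.$$

Since $\alpha>1$, we have $\xi^{k_p-1}<b_p<\hat\xi^{k_p}$.

**Step 4: the objective.** On $\mathbb C\times\mathbb R^8$, let

$$f(x,\tau)=\frac\mu2|x|^2+\sum_{p=1}^8\left[M^2\psi\Big(\frac{\tau_p}M\Big)+\frac\mu2\Big(\tau_p-Mb_p+\frac{\langle v_p,x-y^{k_p}\rangle}{M\delta_p}\Big)_+^2\right].$$

This function is convex. Its smoothness constant is at most $\mu+\frac{1-\mu}2+O(1/M)$, which is below $1$ for large $M$. For large $M$ it also attains its minimum $0$, at $x=0$ and $\tau_p=M\xi^{k_p-1}$.

Set $S^k=\{k\}$ for $k\le k_8$. For $k>k_8$, set $S^k=\{k_p+1,k\}$, where $p\in\{1,\dots,6\}$ and $p\equiv k\pmod 6$. We verify that APBM generates $(x^k,\tau^k)$, where $\tau_p^k=M\xi^{\min\{k,k_p-1\}}$.

The planned sequence is bounded and independent of $M$. For large $M$, the $p$-th positive part therefore vanishes at every extrapolated point except that of iteration $k_p$. There it equals $M\delta_p/\alpha$. Its gradient step changes $x$ by $-v_p$, as planned, and changes $\tau_p$ by $-M\delta_p$, which brings that coordinate to rest. This verifies the iterations $k\le k_8$.

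At the iterations $k_p+1$ with $p\le6$, and at all $k>k_8$, the sum in $f$ vanishes together with its gradient at the extrapolated point. These cuts are thus cuts of $\frac\mu2|x|^2$, and Step 1 verifies the remaining iterations. The objective values converge to $\mu\alpha^2/2>0=f^\star$. ∎
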